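# Optimal Partition with Social Distance in Linear Time beyond Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** MaxSWP asks for a partition of a graph with maximum social welfare, where utilities are given by reciprocal distances inside coalitions. Okubo, Hanaka and Ono solved it in linear time on trees. We first describe the coalitions needed in an optimal partition of a graph of bounded treewidth whose blocks have bounded degree. From this description we obtain a linear-time algorithm, with unit-cost arithmetic, for all such graphs, including all cactus graphs. We then show that neither restriction can be dropped. Under the (min,+)-convolution hypothesis, MaxSWP has no $O(n^{2-\varepsilon})$-time algorithm on outerplanar graphs, even if deleting one vertex leaves a forest. Moreover, MaxSWP is NP-hard on cubic graphs of arbitrarily large girth. Finally, we give a linear-time approximation scheme for planar graphs.

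**Keywords:** graph algorithm · cactus graph · graph partition · social distance

## 1 Introduction

A basic task in the analysis of social networks is to divide the members into cohesive groups. Since information also travels between people who are not direct acquaintances, it is natural to judge a group by the distances between its members. In the model of Brânzei and Larson [5], the utility of a person is the sum of the reciprocal distances to the others in the group, divided by the size of the group. The problem MaxSWP is to find a partition that maximizes the sum of all utilities.

Okubo, Hanaka and Ono [16] proved that MaxSWP is solvable in linear time on trees and NP-hard on 4-regular graphs. Their algorithm rests on two features of trees. The only large coalitions are stars, and each branch at the center of a star supplies at most one leaf, so the leaves can be chosen greedily. Both features disappear once cycles are allowed. A large coalition may then consist of many edges and triangles sharing a vertex, and its welfare is not concave in their numbers. This raises the question of how far linear-time solvability extends.

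### 1.1 Our contribution

The *block degree* of a graph is the largest number of neighbors that a vertex has within a single block. Trees have treewidth 1 and block degree 1, whatever their maximum degree.

Our main result is that **MaxSWP is solvable in linear time on graphs of bounded treewidth and bounded block degree** (Theorem 1). Like the bound for trees, this counts an arithmetic operation as one step. Besides trees, the theorem covers cactus graphs, graphs in which every block is a tree plus a bounded number of edges, and graphs of bounded treewidth and degree.

We then show that each of the two assumptions is needed.

- With unbounded block degree, MaxSWP requires essentially quadratic time already on outerplanar graphs, under the (min,+)-convolution hypothesis (Theorem 2).
- With unbounded treewidth, MaxSWP is NP-hard already on cubic graphs of large girth (Theorem 3). This lowers the degree in the hardness theorem of [16] from 4 to 3. Degree 2 is covered by Theorem 1.

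These obstacles concern exact solutions. For fixed $\varepsilon>0$, a $(1-\varepsilon)$-approximation can be found in linear time on every planar graph (Theorem 4).

### 1.2 Related work

Brânzei and Larson [5] gave a 2-approximation for general graphs, and Balliu, Flammini and Olivetti [1] stated NP-hardness for maximum degree 6. The closest work is [16], from which we take the plan of identifying the possible coalitions before designing a dynamic program.

Tree-like graphs have also been studied for other utilities. Ganian et al. [8] treat non-normalized, score-based distance utilities in polynomial time for fixed treewidth. For unweighted fractional hedonic games, where only neighbors count, Hanaka, Ikeyama and Ono [11] obtain time $n^{O(k)}$ for treewidth $k$, and Bazgan, Casel and Cazals [2] prove NP-hardness on cubic graphs.

We borrow several techniques. The short exchanges in Section 4.2 are in the spirit of Graver bases and $n$-fold integer programming [10, 12]. The time analysis uses the standard heavy–light counting argument. Theorem 4 follows the separator method of Lipton and Tarjan [14].

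Section 2 fixes notation. Section 3 describes optimal partitions when there are no short cycles. Section 4 presents the linear-time algorithm, Section 5 the hardness results, and Section 6 the approximation scheme. Statements marked (\*) are proved in the appendix.

## 2 Preliminaries

### 2.1 Terminologies

Graphs are simple and undirected, and $n$ is the number of vertices of the input graph $G$. We write $P_s$ for the path on $s$ vertices. A single vertex counts as a star. The *girth* is the length of a shortest cycle, and is infinite for forests. A *fan* is a path together with a vertex adjacent to all of it.

A *block* is a maximal connected subgraph without a cut vertex of its own. A *cactus* is a connected graph whose blocks are edges or cycles. To *glue* disjoint graphs is to identify one vertex from each. For rooted graphs, $O\oplus P$ denotes gluing at the roots.

For $k,D\ge1$, let $\mathcal G(k,D)$ be the class of graphs with treewidth at most $k$ and block degree at most $D$. This class is closed under subgraphs and gluing. A member with $s$ vertices has at most $ks$ edges.

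Arithmetic operations and comparisons of rational numbers take unit time, as is implicit in [16].

### 2.2 Coalition and Utility

The *utility* of a vertex $v$ in a coalition $C$ and the *social welfare* of a partition $\mathcal C$ of $V(G)$ are

$$U(v,C)=\frac1{|C|}\sum_{u\in C\setminus\{v\}}\frac1{\mathrm{dist}_{G[C]}(u,v)},\qquad \varphi(G,\mathcal C)=\sum_{C\in\mathcal C}\sum_{v\in C}U(v,C),$$

where $1/\infty=0$. We identify a coalition with the subgraph it induces.

Let $e(C)$ be the number of edges of $C$. Let $p(C)$ be the sum of $1-2/\mathrm{dist}_C(u,v)$ over the unordered pairs at distance at least 3. Each such pair contributes at least $1/3$. Summing over pairs shows that the *excess* of $C$ is

$$\psi(C):=\sum_{v\in C}U(v,C)-\frac{|C|}2=\frac{e(C)-p(C)}{|C|}-\frac12 .$$

Since $\varphi(G,\mathcal C)=n/2+\sum_{C\in\mathcal C}\psi(C)$, we may maximize the total excess. Its maximum is denoted by $\mathrm{opt}(G)$, and is 0 for the empty graph.

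A star on $s$ vertices has excess $1/2-1/s$, and $\psi(P_3)=\psi(P_4)=1/6$. Adding edges never lowers the excess.

We call a graph *prime* if its only optimal partition consists of a single coalition. An optimal partition with as many coalitions as possible consists of prime coalitions. Prime graphs are connected, because splitting a coalition into its components lowers no utility.

**Lemma 1 (\*).** *Let $F$ be a connected graph with at least two vertices. Then $\mathrm{opt}(F)\ge0$. If $F$ has $q$ vertex-disjoint subgraphs $P_3$, then $\mathrm{opt}(F)\ge q/6$.*

The first assertion is due to [5].

## 3 Optimal partition of a graph with large girth

Without short cycles, the prime coalitions are the same as in trees. The following lemma extends the characterization in [16], and it is the basis of both hardness results.

**Lemma 2 (\*).** *Let $G$ have girth at least 11 and no isolated vertex. In an optimal partition of $G$ into prime coalitions, every coalition is $P_4$ or a star with at least two vertices.*

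## 4 Optimal partition of a graph with bounded treewidth and block degree

In this section $k$ and $D$ are fixed, and hidden constants depend on them.

### 4.1 Social welfare of flowers

A *flower* is obtained from a connected graph $K$, its *core*, by gluing any number of edges and triangles to one vertex $h\in V(K)$, its *hub*. The one or two new vertices of each edge or triangle form a *petal*.

**Lemma 3 (\*).** *Every prime graph in $\mathcal G(k,D)$ is a flower whose core has at most $L:=36k+648Dk^2$ vertices.*

Consider a flower with $\kappa$ core vertices, $x$ petal vertices and $j$ two-vertex petals. It has $e(K)+x+j$ edges, and its petal vertices are within distance 2 of each other. Each petal vertex adds

$$\pi=\sum_{u\in V(K):\ \mathrm{dist}_K(u,h)\ge2}\Bigl(1-\frac2{\mathrm{dist}_K(u,h)+1}\Bigr)$$

to $p$. Hence the excess of the flower is

$$\frac12-\pi+\frac{\alpha+j}{\kappa+x},\qquad\text{where }\alpha=e(K)-p(K)-(1-\pi)\kappa. \tag{1}$$

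The numbers $\pi,\alpha,\kappa$ depend only on the rooted core.

### 4.2 Choosing the petals

Formula (1) leads to the following problem, whose items will be the branches at a cut vertex.

Fix a finite set of *options*, consisting of $q$ *roles* and some *petal options*. Every petal option $o$ has integers $0\le j(o)\le x(o)$. Exactly one petal option, the *empty option*, has $x(o)=0$. For roles we put $x=j=0$.

An instance of PETAL SELECTION consists of a rational $\alpha$, a positive integer $\kappa$, and $d$ items. Item $i$ has a weight $w_i(o)\in\mathbb Q\cup\{-\infty\}$ for each option $o$, and its weight for the empty option is finite. A *selection* $\sigma$ gives each item an option of finite weight, and uses each role exactly once. Write $w(\sigma),x(\sigma),j(\sigma)$ for the sums over the chosen options. The goal is to maximize

$$w(\sigma)+\frac{\alpha+j(\sigma)}{\kappa+x(\sigma)} .$$

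We repeatedly use a *shortlist rule*. It applies whenever feasibility and the objective depend only on the multiset of chosen options and, increasingly, on the total weight. Suppose that at most $m$ items take a nonempty option. For each nonempty option $o$, list the $m$ items that gain most by taking $o$ instead of the empty option. Then we may allow $o$ only on this list. Indeed, if an unlisted item takes $o$, some listed item takes the empty option, and swapping the two loses nothing. The lists are found in $O(d)$ time [3].

**Lemma 4 (\*).** *PETAL SELECTION can be solved in $O(d\log(d+1))$ time.*

To remove the logarithm, we use the fact that the weights of a small branch have small denominators.

**Lemma 5 (\*).** *Fix $\alpha$, $\kappa$ and a constant $\Lambda$. Suppose that each item $i$ comes with a positive integer $n_i$ such that the finite weights of its petal options have denominators at most $\Lambda n_i^{\sqrt{2n_i}}$. Then PETAL SELECTION can be solved in time $O(d+\sum_{i\ne i^*}n_i^{2/3})$, where $i^*$ is any one item.*

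### 4.3 Algorithm

We may assume that $G\in\mathcal G(k,D)$ is connected. Choose a root $r$, and call the vertex of a block nearest to $r$ its *top*. We define rooted subgraphs, called *pieces*, from the bottom up.

- For a block $B$ with top $v$, the *branch* $G_B$ is $B$ with $G_u$ glued at every $u\in V(B)\setminus\{v\}$. Its root is $v$.
- For a vertex $v$, the piece $G_v$ consists of $v$ and all branches with root $v$.

A *shape* is a connected rooted graph in $\mathcal G(k,D)$ with at most $L+D$ vertices, taken up to isomorphism. There are $O(1)$ shapes. For every piece $P$ with root $v$, and all shapes $I$ and $O$, we compute

$$\mathrm{in}_P(I)=\max\{\mathrm{opt}(P-S): v\in S\subseteq V(P),\ (P[S],v)\cong I\},$$

$$\mathrm{out}_P(O)=\mathrm{opt}(O\oplus P),$$

with $\max\emptyset=-\infty$. The first table serves a coalition whose hub is outside $P$, and the second serves one whose hub is inside $P$. For a rooted graph of constant size, both are found by exhaustive search. The answer is $\mathrm{out}_{G_r}$ of the one-vertex shape.

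Every candidate value below is the value of an actual solution, obtained by combining the solutions behind the table entries used. So it suffices to check that some candidate reaches the optimum.

**1. The piece is a branch $G_B$ with root $v$.** Put $Q_u=G_u$ for $u\in V(B)\setminus\{v\}$.

*(a) Computing $\mathrm{out}_{G_B}(O)$.* Put $Q_v=O$. Let $S\subseteq V(B)$ be connected with $|S|\le L+D$. Choose $u\in S$, and a shape $I_z$ for each $z\in S\setminus\{u\}$. Let $O'$ be $B[S]$, rooted at $u$, with each $I_z$ glued at $z$. Define the *weight* of $S$ as the maximum of

$$\mathrm{out}_{Q_u}(O')+\sum_{z\in S\setminus\{u\}}\mathrm{in}_{Q_z}(I_z) \tag{2}$$

over the choices for which $O'$ is a shape. We claim that $\mathrm{out}_{G_B}(O)$ is the maximum weight of a partition of $V(B)$ into such sets.

Take an optimal partition of $O\oplus G_B$ into prime coalitions, and let $C$ be a coalition meeting $B$. Then $S=C\cap V(B)$ is connected, and $C$ lies in the union of the graphs $Q_z$ with $z\in S$. By Lemma 3, $C$ is a flower. Let its hub lie in $Q_u$. A petal vertex can lie outside $Q_u$ only if the hub is $u$, and it is then one of the at most $D$ neighbors of $u$ in $B$. Thus $C\setminus(V(Q_u)\setminus\{u\})$ has at most $L+D$ vertices and gives a shape $O'$.

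With $I_z=C\cap V(Q_z)$, expression (2) is at least the total excess of $C$ and the other coalitions inside the graphs $Q_z$, $z\in S$. Every coalition missing $B$ lies inside a single $Q_z$, so the claim follows.

To find the best partition of $V(B)$, label each vertex with the set containing it. Since $B$ has degree at most $D$, each vertex has $O(1)$ possible labels. On each edge, require that if the label of one end contains the other end, then the two labels are equal. As the sets are connected, these labelings are exactly the partitions. Charge the weight of each set to one fixed member. The usual dynamic program over a tree decomposition [4], indexed by the labels of a bag, then takes $O(|V(B)|)$ time.

*(b) Computing $\mathrm{in}_{G_B}(I)$.* We change only the weights of the sets $S$ containing $v$. Such a set receives the maximum of $\sum_{z\in S\setminus\{v\}}\mathrm{in}_{Q_z}(I_z)$ over the shapes $I_z$ whose gluing to $B[S]$, rooted at $v$, gives $I$. This accounts for the deleted copy of $I$ and the remainder of the graphs $Q_z$ that it meets. The argument in (a) applies to all other sets.

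**2. The piece is $G_v$, with branches $Q_1,\dots,Q_d$.**

*(a) Computing $\mathrm{in}_{G_v}(I)$.* We maximize $\sum_i\mathrm{in}_{Q_i}(I_i)$ subject to $I_1\oplus\dots\oplus I_d\cong I$. Regard the one-vertex shape as the empty option. At most $L+D$ branches take another option, so the shortlist rule leaves $O(1)$ cases.

*(b) Computing $\mathrm{out}_{G_v}(O)$.* Put $Q_0=O$. Consider an optimal partition of $O\oplus G_v$ into prime coalitions, and let $C$ be the flower containing $v$. We take the better of two cases.

First suppose that the hub lies in $Q_i-v$ for some $i$. The part of $C$ outside $Q_i-v$ has at most $L+1$ vertices. We therefore maximize

$$\mathrm{out}_{Q_i}(O')+\sum_{i'\ne i}\mathrm{in}_{Q_{i'}}(I_{i'})$$

over $i$ and over shapes $I_{i'}$ that glue to a shape $O'$. Treating "use $\mathrm{out}(O')$" as a further option, the shortlist rule again takes $O(d+1)$ time.

Next suppose that the hub is $v$. At most $L$ of the graphs $Q_i-v$ meet the core. For each of them, $C\cap V(Q_i)$ is a shape, because $Q_0$ is a shape and $v$ has at most $D$ neighbors in each branch. Try all $O(1)$ lists of at most $L$ shapes, and regard their gluing as an enlarged core. All other $Q_i$ contribute only petals.

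By (1), what remains is an instance of PETAL SELECTION:

- the items are $Q_0,\dots,Q_d$, with weights $\mathrm{in}_{Q_i}$;
- the roles are the listed shapes;
- the petal options are the shapes consisting only of petals at the root.

Lemma 5 applies with $n_i=|V(Q_i)|$ and $\Lambda=(L+1)!$. Indeed, every finite weight is the total excess of a partition of at most $n_i$ vertices into prime coalitions. Distances in a prime coalition $C'$ are at most $L+1$, so $\psi(C')$ is a multiple of $1/(\Lambda|C'|)$. Moreover, the partition has at most $\sqrt{2n_i}$ distinct coalition sizes.

**Running time.** Step 1 takes $\sum_BO(|V(B)|)=O(n)$ time in total. For Step 2, let the *size* of a branch be its number of non-root vertices. At each vertex choose one largest branch, and call the others *light*. By Lemma 5, Step 2 takes $O(n)$ time plus $O(s^{2/3})$ for each light branch of size $s$.

The non-root vertex sets of two branches are disjoint or nested. A light branch has at most half the size of any branch properly containing it. Hence at most $n/2^t$ light branches have size in $[2^t,2^{t+1})$, and their total cost is of order

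$$\sum_{t\ge0}\frac n{2^t}\,2^{2(t+1)/3}=O(n).$$

An optimal partition is recovered by tracing back the stored choices. With each call to an out-table we pass down the $O(1)$ actual vertices represented by its shape, and each piece is visited once. We have proved our main theorem.

**Theorem 1.** *For all fixed $k$ and $D$, MaxSWP can be solved in linear time on graphs of treewidth at most $k$ and block degree at most $D$.*

Trees are the case $k=D=1$, and cactus graphs are covered by $k=D=2$.

## 5 Hardness results of MaxSWP for outerplanar graphs and cubic graphs

The *(min,+)-convolution hypothesis* concerns integer sequences $a,b$ of length $N$ with entries in $[-W,W]$. It says that, for every $\varepsilon>0$, the values $\min_{i+j=l}(a_i+b_j)$ for $0\le l<N$ cannot be computed in time $O(N^{2-\varepsilon}\operatorname{polylog}W)$. We read it in the same machine model as the algorithm being excluded. Cygan et al. [6] showed that it implies the same lower bound for MAXCONV UPPERBOUND: given three such sequences $a,b,c$, decide whether $a_i+b_j\le c_{i+j}$ whenever $i+j<N$.

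**Theorem 2 (\*).** *Under the (min,+)-convolution hypothesis, MaxSWP on outerplanar graphs has no $O(n^{2-\varepsilon})$-time algorithm for any $\varepsilon>0$. This holds even if every block is a subgraph of a fan and deleting one vertex leaves a forest.*

Together with Theorem 1, this locates the boundary of linear time for a family of graph classes.

**Corollary 1 (\*).** *Let $\mathcal H$ be a class closed under minors and gluing that excludes some $K_{2,t}$. If $\mathcal H$ excludes a fan, MaxSWP is solvable in linear time on $\mathcal H$. Otherwise, under the (min,+)-convolution hypothesis, it has no $O(n^{2-\varepsilon})$-time algorithm on $\mathcal H$ for any $\varepsilon>0$.*

For unbounded treewidth, we reduce from the perfect code problem.

**Theorem 3 (\*).** *For every fixed $g$, MaxSWP is NP-hard on cubic graphs of girth at least $g$.*

## 6 Near-optimal partition of a planar graph

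The reduction behind Theorem 2 encodes its input in very small differences of welfare. If a small relative error is allowed, linear time is possible again.

**Theorem 4 (\*).** *For every fixed $\varepsilon>0$, a partition of a planar graph with at least $1-\varepsilon$ times the maximum social welfare can be found in linear time.*

## A Omitted proof in Section 2

**Proof of Lemma 1.** An inclusion-minimal edge cover of $F$ is a spanning forest of stars with at least two vertices each. Every such star has nonnegative excess, so $\mathrm{opt}(F)\ge0$.

Suppose that $F$ has at least three vertices. If one of the stars has at least three vertices, its excess is at least $1/6$. Otherwise the stars form a perfect matching. Two of them are joined by an edge, and merging them gives a coalition with a spanning $P_4$. In both cases $\mathrm{opt}(F)\ge1/6$.

Finally, $q\ge1$ disjoint copies of $P_3$ can be grown into a partition of $F$ into $q$ connected parts. Apply the last bound to each part. ∎

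## B Omitted proof in Section 3

**Proof of Lemma 2.** Let $C$ be a prime coalition with $s\ge2$ vertices. By Lemma 1, $\psi(C)\ge0$.

Suppose that $C$ has a cycle, and let $Z$ be what remains after repeatedly deleting vertices of degree 1. Fix $i\in\{3,4,5\}$. Each orientation of an edge of $Z$ starts a path of length $i$ in $Z$, which gives at least $e(Z)$ undirected paths. From each vertex outside $Z$ we obtain another path of length $i$ by walking toward $Z$ and then inside $Z$. These paths are distinct, since the starting vertex is the one farthest from $Z$.

There are $e(C)-e(Z)$ vertices outside $Z$, so $C$ has at least $e(C)$ paths of length $i$. By the girth assumption, each is the unique shortest path between its ends. Thus $p(C)\ge(\frac13+\frac12+\frac35)e(C)>e(C)$, contradicting $\psi(C)\ge0$.

Hence $C$ is a tree. If it is not a star, it contains a path $abcd$. Deleting the edge $bc$ leaves two subtrees. Every vertex other than $b$ on the side of $b$ is at distance at least 3 from $d$, and symmetrically for the other side and $a$. This gives $s-3$ distinct pairs, so

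$$\psi(C)\le\frac{s-1-(s-3)/3}{s}-\frac12=\frac16 .$$

If $s\ge5$, both subtrees have at least two vertices and one has at least three. By Lemma 1 they can be partitioned with total excess at least $1/6$, contradicting primality. So $C=P_4$.

Finally, suppose that $\{v\}$ is a coalition, and let $C$ be the coalition of a neighbor of $v$. Then $\psi(C)+\psi(\{v\})<\frac12-\frac12=0$, whereas $\mathrm{opt}(G[C\cup\{v\}])\ge0$. This contradicts optimality. ∎

## C Omitted proofs in Section 4

**Proof of Lemma 3.** Put $\gamma=18k$, so that $L/2=\gamma+D\gamma^2$. Let $F$ be prime with $s$ vertices. If $s\le L$, take $F$ itself as the core. Assume now that $s>L$. By Lemma 1, $0\le\psi(F)<k$, and in particular $p(F)<e(F)\le ks$.

Let $H$ be the vertex set of a maximal family of disjoint subgraphs $P_3$. By Lemma 1 the family has fewer than $6k$ members, so $|H|\le\gamma$. Every component of $F-H$ has at most two vertices and has a neighbor in $H$.

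Fix distinct $y,z\in H$. If several components are adjacent to both, the $y$–$z$ paths through them lie in one block. Hence there are at most $D$ such components. It follows that $H$ and the components with two or more neighbors in $H$ together have at most $\gamma+D\gamma^2<s/2$ vertices.

Every other component has a single neighbor $y\in H$. It is either a petal at $y$, or it forms a pendant path $yuv$. In the second case $v$ is at distance at least 3 from $s-3$ vertices. Deleting $u$ and $v$ preserves all other distances, lowers $e$ by 2, and lowers $p$ by at least $(s-3)/3\ge2$. Thus $\psi(F-\{u,v\})\ge\psi(F)$. Since $\psi(\{u,v\})=0$, this contradicts primality.

So more than $s/2$ vertices lie in these petals, and the petals at some $h\in H$ contain at least $s/(2\gamma)$ vertices. Let $m$ be the number of vertices in the petals at $H\setminus\{h\}$. Petals at different vertices are at distance at least 3, so

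$$\frac13\cdot\frac s{2\gamma}\cdot m\le p(F)\le ks .$$

This gives $m\le6k\gamma\le L/2$. Removing the petals at $h$ therefore leaves a connected core with at most $L$ vertices. ∎

**Proof of Lemma 4.** Changing the option of one item produces a vector that records the change in $x$ and in the number of uses of each role. Consider the finite set of all such vectors together with $(-1,0,\dots,0)$. By Dickson's lemma, there are only finitely many minimal nonempty zero-sum multisets of these vectors. Let the constant $c$ bound their sizes.

A *move* changes the options of at most $c$ items and yields a selection again. Write $\Delta w,\Delta x,\Delta j$ for its effects.

Let $\sigma,\sigma'$ be selections with $x(\sigma')\ge x(\sigma)$. Take the vectors of the items on which they differ, and add $x(\sigma')-x(\sigma)$ copies of $(-1,0,\dots,0)$. The sum is zero, so this multiset splits into minimal zero-sum parts. Hence $\sigma'$ arises from $\sigma$ by moves on disjoint sets of items, each with $\Delta x\ge0$, and each applicable to $\sigma$ on its own.

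Call a selection *$\lambda$-optimal* if it maximizes $w+\lambda j$ among the selections with the same $x$. The decomposition has two consequences.

1. A selection is $\lambda$-optimal if and only if no move with $\Delta x=0$ has $\Delta w+\lambda\Delta j>0$.
2. Let $\sigma$ be $\lambda$-optimal, and let $x'$ be the least attainable value above $x(\sigma)$. Then a single move leads to a $\lambda$-optimal selection with value $x'$.

For the second, decompose the difference from $\sigma$ to a $\lambda$-optimal selection with value $x'$. By the minimality of $x'$, exactly one of the moves has $\Delta x>0$. By the first consequence, omitting the others loses nothing.

For fixed $x$, the objective is maximized by a $1/(\kappa+x)$-optimal selection. We visit one for every attainable $x$, in increasing order.

If any selection exists, one with $x=0$ exists. All such selections have $j=0$, and the shortlist rule finds the best in $O(d)$ time. Now let $\sigma$ be $\lambda$-optimal for $\lambda=1/(\kappa+x(\sigma))$. If no move has $\Delta x>0$, stop. Otherwise perform the following two steps.

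*Advance.* Among the moves with the least positive $\Delta x$, apply one maximizing $\Delta w+\lambda\Delta j$. The result is $\lambda$-optimal for the next attainable value $x'$. Put $\lambda'=1/(\kappa+x')<\lambda$.

*Repair.* Suppose that some move with $\Delta x=0$ has $\Delta w+\lambda'\Delta j>0$. By $\lambda$-optimality, it has $\Delta j<0$. Among the moves with $\Delta x=0$ and $\Delta j<0$, take one maximizing $\mu=\Delta w/|\Delta j|$. Then $\lambda'<\mu\le\lambda$, and the current selection is $\mu$-optimal by the first consequence. The move preserves $w+\mu j$. Apply it, set $\lambda=\mu$, and repeat. When no such move remains, the selection is $\lambda'$-optimal.

There are $O(d)$ advances, and each raises $j$ by $O(1)$. Each repair move lowers the nonnegative integer $j$. So only $O(d)$ moves are made in total.

It remains to find each move quickly. For each pair $(o,o')$ of options, keep the items currently taking $o$ in a balanced search tree with key $w_i(o')-w_i(o)$. The *pattern* of a move is its multiset of pairs $(o,o')$. There are $O(1)$ patterns, and each determines $\Delta x$, $\Delta j$ and the effect on the roles. A move of maximum $\Delta w$ with a given pattern can be found among the top $c$ items of each tree, since any other item can be replaced by an unused one of these. Thus a move is found and applied in $O(\log(d+1))$ time.

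We record the step with the best objective value, and rerun the process up to that step to output the selection. ∎

**Proof of Lemma 5.** We may assume that $d$ exceeds a sufficiently large constant. Let $\sigma$ be an optimal selection. We run one procedure for each of the following cases and return the better result.

*Case $x(\sigma)\le\sqrt d$.* At most $\sqrt d+q$ items take a nonempty option. The shortlist rule leaves $O(\sqrt d)$ items, to which we apply Lemma 4. This takes $O(d)$ time.

*Case $x(\sigma)>\sqrt d$.* Put $\theta=(\alpha+j(\sigma))/(\kappa+x(\sigma))$, so that $|\theta|\le|\alpha|+1$. Switching one item between petal options changes this fraction by

$$\frac{\Delta j-\theta\,\Delta x}{\kappa+x(\sigma)+\Delta x}=O(d^{-1/2}).$$

Call item $i$ *small* if $n_i\le(\log d)^{3/2}$. Two distinct finite petal weights of a small item differ by at least

$$\Lambda^{-2}n_i^{-2\sqrt{2n_i}}\ge2^{-O((\log d)^{3/4}\log\log d)},$$

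which exceeds the preceding change for large $d$. Let $w_i^*$ be the largest petal weight of item $i$, and call the petal options attaining it its *favorites*. By optimality, every small item takes a role or a favorite in $\sigma$.

Divide the small items into $O(1)$ groups according to their sets of favorites. For each group and each role $o$, mark the $q$ items with the largest $w_i(o)-w_i^*$, or the whole group if it is smaller. Suppose that an unmarked small item takes a role $o$. Then one of the items marked for its group and $o$ takes a favorite. Swapping their options preserves $x$ and $j$ and does not lower $w$. So we may assume that every unmarked small item takes a favorite.

Order the petal options by nonincreasing $j(o)-\theta x(o)$, and give every unmarked small item its first favorite in this order. The weight is unchanged. The quantity $\alpha+j-\theta(\kappa+x)$ was zero and does not decrease, so the fraction remains at least $\theta$. The selection is therefore still optimal.

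The algorithm does not know $\theta$, but it can try all $O(1)$ orders. For each order, it fixes the unmarked small items, absorbs their contributions into $\alpha$ and $\kappa$, and applies Lemma 4 to the rest. If $b$ items are not small, this takes $O(d+(b+1)\log d)$ time. Each of these $b$ items has $\log d<n_i^{2/3}$, which gives the stated bound. ∎

## D Omitted proofs in Section 5

### D.1 Reduction for outerplanar graphs

Adding a leaf to a star with $\ell$ vertices raises its excess by $\rho(\ell)=1/(\ell(\ell+1))$. Put $\mu=\rho(84)=1/7140$. Then

$$\rho(119)=\mu/2,\qquad\rho(20)=17\mu,\qquad 1/60=119\mu .$$

We first show that small stars can encode numbers with high precision.

**Lemma 6.** *Let $\beta\ge7$ be an integer and $Q=\mathrm{lcm}(1,\dots,\beta)$. Every multiple $t$ of $1/Q$ with $|t|\le1$ is a sum of $O(\beta^3)$ differences $\rho(\ell)-\rho(\ell')$ with $84\le\ell,\ell'\le84\beta$. They can be found in time polynomial in $\beta$.*

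*Proof.* By partial fractions, $t$ is an integer of absolute value at most $\beta+1$ plus a sum of fractions $m_q/q$, where $0\le m_q<q\le\beta$ and the $q$ are distinct prime powers. So $t$ is a signed sum of $O(\beta^2)$ fractions $1/q$ with $1\le q\le\beta$. Now substitute

$$\frac1q=84\Bigl(85\rho(84)-\sum_{\ell=84}^{84q-1}\rho(\ell)\Bigr),\qquad \rho(\ell)=\bigl(\rho(\ell)-\rho(119)\bigr)+\bigl(\rho(84)-\rho(119)\bigr).\quad∎$$

**Numbers.** Let $a,b,c$ be an instance of MAXCONV UPPERBOUND with $W\ge1$. For $0\le\nu<N$ put $A^1_\nu=a_\nu$, $A^2_\nu=b_\nu$ and $A^3_\nu=-c_{N-1-\nu}$. It suffices to maximize

$$A^1_{\nu_1}+A^2_{\nu_2}+A^3_{\nu_3}\quad\text{subject to}\quad\nu_1+\nu_2+\nu_3=N-1, \tag{3}$$

since the answer is yes exactly when the maximum is at most 0.

Put $R=10^5N$, $\eta=1/(20WR^3)$ and $\beta=\lceil\log_2(10/\eta)\rceil$. Since $Q\ge2^\beta$ for $\beta\ge7$ [15], we can choose multiples $t^s_\nu$ of $1/Q$, for $s=1,2,3$, with

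$$\bigl|t^s_\nu-(\eta A^s_\nu-\nu/R^2)\bigr|\le\eta/10 .$$

Then $|t^s_\nu|<1/R<\mu/10$. Set $t^s_{-1}=0$.

**Lists.** For each $s$ we build a list $\ell_1,\dots,\ell_m$ of even length. Its entries are integers or a symbol $*$, and we put $\rho(*)=0$. The list consists of $N$ segments, each made of pairs of entries. The *value* of a pair $(\ell,\ell')$ is $\rho(\ell)-\rho(\ell')$.

Segment $\nu$ contains the pairs that Lemma 6 gives for $t^s_\nu-t^s_{\nu-1}$. It also contains $(*,119)$ and $(84,119)$, whose values cancel. All these values, and their sum, lie in $[-\mu,\mu]$. We order the pairs so that every partial sum lies in $[-\mu,\mu]$, by choosing a value of sign opposite to the current sum whenever possible. The segment then ends with one more pair $(20,20)$, its *gate*.

Define

$$\Phi(r)=\sum_{i\le r}(-1)^{i+1}\rho(\ell_i)\qquad(0\le r\le m).$$

If $r$ is the first position of the gate of segment $\nu$, then $\Phi(r)=17\mu+t^s_\nu$. We call such an $r$ a *gate position*. At every other position, $|\Phi(r)|<3\mu$.

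**Graph.** Create a vertex $h$ with $R-N-3$ pendant leaves. For each of the three lists, create a *chain* as follows.

- Take a path $c_0\,u_1z_1v_1\,c_1\,u_2z_2v_2\,c_2\cdots c_m$.
- Give $c_i$ two pendant leaves if $i$ is even, and one if $i$ is odd.
- If $\ell_i=*$, join $z_i$ to $h$. Otherwise join $z_i$ to the center of a new star with $\ell_i$ vertices.

Call the result $G$. Every block is a subgraph of a fan, so $G$ is outerplanar, and $G-h$ is a forest. Two entries $*$ of a list are at least four positions apart, so the girth exceeds 11. The graph has $O(N\beta^4)$ vertices and is built in time $N\operatorname{polylog}(NW)$.

### D.2 Quadratic lower bound

**Proof of Theorem 2.** Consider an optimal partition of $G$ into prime coalitions. By Lemma 2, each coalition is $P_4$ or a star with at least two vertices.

Call $h$, the vertices $c_i$ and the centers of the new stars *anchors*. Each of $u_i,z_i,v_i$ is adjacent to exactly one anchor. Every pendant leaf is in the coalition of its anchor, so an anchor with two or more leaves is the center of a star coalition.

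The same holds for $c_i$ with $i$ odd. Otherwise its coalition is a $P_4$ ending in $z_i$ or $z_{i+1}$, and moving that end to the star of its own anchor increases the total excess.

All remaining coalitions lie inside triples $\{u_i,z_i,v_i\}$. None has exactly two vertices, since moving both to their anchors would again be an improvement. Hence each triple either is a coalition, or has all three of its vertices in the stars of their anchors. Write $y_i=0$ in the first case and $y_i=1$ in the second, and put $y_0=y_{m+1}=0$. Every choice of $y_1,\dots,y_m$ in the three chains describes a partition.

*The contribution of one chain.* Put $\tau_i=y_i+y_{i+1}$. Setting $y_i=1$ gives up a $P_3$ of excess $\frac16=\frac1{15}+\frac1{10}$. Split this loss between $c_{i-1}$ and $c_i$, with $\frac1{15}$ going to the even index. Apart from the star of $h$, the chain then contributes a constant plus

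$$\sum_{i=1}^m\rho(\ell_i)y_i-\sum_{i\text{ even}}\Bigl(\frac{\tau_i}{15}+\frac1{3+\tau_i}\Bigr)-\sum_{i\text{ odd}}\Bigl(\frac{\tau_i}{10}+\frac1{2+\tau_i}\Bigr),$$

where the last two sums run over $0\le i\le m$. The bracketed terms have these values.

| | $\tau_i=0$ | $\tau_i=1$ | $\tau_i=2$ |
|---|---|---|---|
| $i$ even | 20/60 | 19/60 | 20/60 |
| $i$ odd | 30/60 | 26/60 | 27/60 |

Call $i$ a *wall* if $y_i=y_{i+1}$. Each wall costs at least $1/60=119\mu$ more than $\tau_i=1$ does. As $m$ is even and $y_0=y_{m+1}$, the number of walls is odd.

For every $r\in\{0,\dots,m\}$ there is exactly one choice whose only wall is $r$. It has $y_i=1$ precisely for odd $i\le r$ and even $i>r$, and its wall costs exactly $119\mu$. In general, if the walls are $r_1<\dots<r_f$, then

$$\sum_{i=1}^m\rho(\ell_i)y_i=\sum_{i=1}^{m/2}\rho(\ell_{2i})+\Phi(r_1)-\Phi(r_2)+\dots+\Phi(r_f).$$

Since $|\Phi|<18\mu$ everywhere, the chain contributes, up to a common constant,

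- at most $-303\mu$ if it has three or more walls;
- less than $-116\mu$ if its only wall is not a gate position;
- exactly $-102\mu+t^s_\nu$ if its only wall is the gate position of segment $\nu$.

The excess of the star of $h$ varies by less than $1/(R-N-2)<\mu$ over all choices. So in an optimal partition, each chain $s$ has a single wall, at the gate position of some segment $\nu_s$.

*Combining the chains.* The entries $*$ occupy odd positions, so chain $s$ gives exactly $\nu_s+1$ leaves to $h$. The star of $h$ thus has

$$T=R+\nu_1+\nu_2+\nu_3-(N-1)\le2R$$

vertices. The total excess is a constant plus $\sum_st^s_{\nu_s}-1/T$. We have $1/T+T/R^2=2/R+(T-R)^2/(TR^2)$. Hence, up to another constant and an error of at most $3\eta/10$, the total excess is

$$\eta\sum_{s=1}^3A^s_{\nu_s}-\frac{(T-R)^2}{TR^2}.$$

If $T\ne R$, the subtracted term is at least $1/(2R^3)=10W\eta$, while the first term varies by at most $6W\eta$. So $T=R$ in an optimal partition. Among the triples with $T=R$, distinct values of the first term differ by at least $\eta$, which is more than twice the error. Therefore $(\nu_1,\nu_2,\nu_3)$ solves (3).

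All additive constants above are explicit sums over the construction. Subtracting them from $\mathrm{opt}(G)$, dividing by $\eta$ and rounding gives the maximum in (3).

To evaluate $\mathrm{opt}(G)$ from an arbitrary optimal partition, note that the proof of Lemma 2 shows that every coalition in it is a tree, and that a tree other than a star has excess at most $1/6$. By Lemma 1 and optimality, such a coalition has excess exactly $1/6$. So the evaluation takes near-linear time.

An $O(n^{2-\varepsilon})$-time algorithm for MaxSWP, with $\varepsilon<1$, would thus solve MAXCONV UPPERBOUND in time $O(N^{2-\varepsilon/2}\operatorname{polylog}W)$. ∎

**Proof of Corollary 1.** If $\mathcal H$ contains all fans, it contains the graphs of Theorem 2.

Suppose that it excludes a fan, and assume $t\ge3$. Since $\mathcal H$ excludes a planar minor, it has bounded treewidth [17]. Let a vertex $v$ have $\Delta\ge2$ neighbors in a block $B$. Take a minimal subtree of $B-v$ containing these neighbors. Its leaves are neighbors of $v$, so it has fewer than $t$ leaves, as otherwise contracting its interior gives $K_{2,t}$. The subtree is therefore covered by fewer than $t$ paths, and one of them contains at least $\Delta/t$ neighbors of $v$. This gives a fan minor of that length. Hence $\Delta$ is bounded, and Theorem 1 applies. ∎

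### D.3 NP-hardness for cubic graphs

**Proof of Theorem 3.** We may assume $g\ge11$. A *claw partition* of a cubic graph is a partition into closed neighborhoods, and its centers form a *perfect code*. Deciding whether a cubic graph has one is NP-complete [13].

In a cubic graph of girth at least $g$, Lemma 2 leaves the coalitions $P_2,P_3,P_4,K_{1,3}$. Their excesses per vertex are $0,\frac1{18},\frac1{24},\frac1{16}$. So the maximum social welfare is $9n/16$ if and only if there is a claw partition. It remains to raise the girth of a given cubic graph $G$.

Take a bipartite cubic graph $F_0$ of girth at least $g$, for example the bipartite double cover of a cubic graph of such girth [7]. By König's theorem, its edges have a proper coloring $\chi$ by the three nonzero elements of $\mathbb Z_2^2$. Define $F$ on $V(F_0)\times\mathbb Z_2^2$ by joining $(y,\xi)$ to $(z,\xi+\chi(yz))$ for every edge $yz$. Then $F$ is cubic and has girth at least $g$. Each of its four *layers* $V(F_0)\times\{\xi\}$ is a perfect code.

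Fix an edge $ab$ of $F$. Obtain $G'$ by replacing every edge $uv$ of $G$ with a copy of $F-ab$ and the edges $ua$ and $bv$. This graph is cubic and has size linear in that of $G$. Every cycle either stays in one copy or traverses an $a$–$b$ path of $F-ab$, so the girth is at least $g$.

Suppose that $G$ has a claw partition. If neither $u$ nor $v$ is a center, partition the copy for $uv$ using a layer that contains neither $a$ nor $b$. If $u$ is a center, use the layer containing $b$. Then let $b$ take $v$ in place of $a$, and let $u$ take $a$ in place of $v$. The case where $v$ is a center is symmetric. This gives a claw partition of $G'$.

Conversely, take a claw partition of $G'$, and orient its center–leaf edges away from the centers. The order of each copy is divisible by 4, so the numbers of oriented edges entering and leaving it are congruent modulo 4. Only two edges cross its boundary, so these numbers are equal. Thus either neither edge is oriented, or one enters and the other leaves. In the second case, orient $uv$ in the same direction.

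Every vertex of $G$ now has either three outgoing edges, or one incoming edge and no outgoing edge. This is a claw partition of $G$. ∎

## E Omitted proof in Section 6

**Proof of Theorem 4.** We may assume that $G$ is connected and $n\ge2$. By Lemma 1, the maximum social welfare is at least $n/2$.

For any fixed $r$, recursive planar separation finds in linear time a set $X$ of $O(n/\sqrt r)$ vertices such that every component of $G-X$ has at most $r$ vertices [9, 14]. Choose $r$ so that $|X|\le\varepsilon n/7$.

Modify the excess by giving value 0 to every singleton that has a neighbor in $X$. Maximize the modified excess in each component of $G-X$ by exhaustive search, and let $Y$ be the total. Then let each vertex of $X$ start a coalition, and move each singleton with a neighbor in $X$ into the coalition of such a neighbor. Every coalition has excess at least $-1/2$, so the resulting partition has total excess at least $Y-|X|/2$.

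Now consider an optimal partition into prime coalitions. At most $|X|$ of them meet $X$, and each has excess below 3 by planarity. For such a coalition $C$, every component of $G[C\setminus X]$ either is a single vertex with a neighbor in $X$, or has a partition of nonnegative excess by Lemma 1. Hence $Y\ge\mathrm{opt}(G)-3|X|$.

The total loss is at most $7|X|/2\le\varepsilon n/2$, which is at most an $\varepsilon$ fraction of the maximum social welfare. ∎
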